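# Covariate Shift Adds a Third-Order Term to the Minimax Length of Transfer Confidence Intervals in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants, how short an honest confidence interval for one target coefficient can be when source data are available. The setting is a Gaussian linear model with a fixed number of sources and arbitrary well-conditioned covariances. The target's outcome and nodewise regressions are sparse, and known ℓ₁ radii bound their distances to the source regressions. Under mild size conditions, the minimax length has two notable features. First, it is doubly robust: with enough source data, closeness of either regression gives the parametric length. Second, covariate shift adds a product of three estimation errors, which can dominate every other term. A calibrated estimator attains the rate. Assuming the planted-clique hardness of sparse PCA, and in sufficiently high polynomial dimension, we also determine the best length achievable in polynomial time up to a subpolynomial factor. It can be polynomially larger than the minimax length.

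## 1 Introduction

With n observations and s active covariates out of p, an honest confidence interval (CI) for one coefficient has minimax length n^{-1/2} + s log p/n (Cai and Guo, 2017). The parametric length therefore requires s log p ≲ √n, which a small target study often violates. Transfer learning offers a remedy, since N source observations can help to estimate the nuisance parameters.

Liu et al. (2025) pursue this with Co-Regularization Transfer (CoRT). They transfer both the outcome regression and the nodewise regression used for debiasing, with ℓ₁ contrasts at most h and g respectively. Their inference theorem gives sufficient conditions, which include N ≫ s² log p and g = O(1).

Their analysis uses a claimed squared estimation error of order s log p/N + h√(log p/N). This bound cannot hold uniformly once N ≫ n log p. Take zero source coefficients, s = 1 and h = n^{-1/2}. The targets 0 and he₁ cannot be reliably distinguished, yet the claimed error is o(h²); see also the lower bound of Li et al. (2022). The question behind their work thus remains:

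*How large and how similar must the sources be to support inference on the target, and what does covariate shift cost?*

We answer it for Gaussian linear models with a fixed number of sources and known similarity radii. Our contributions are as follows.

- We find the minimax length for all h, g ∈ [0, ∞], including targets with fewer than s observations (Theorem 1). This gives a necessary and sufficient condition for root-n inference.
- We find the minimax length when all tasks share one covariate law (Theorem 2). The expression s log p/N + h√(log p/N), unattainable for estimation, is then the exact second-order term for inference over a wide range. Comparing the two theorems isolates the third-order cost of covariate shift.
- We give a polynomial-time interval. For large polynomial p and under sparse PCA hardness, it is optimal among polynomial-time intervals up to a factor n^{o(1)} (Theorem 3).

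**Related Works.** Tian and Feng (2023) and Li et al. (2024) give sufficient conditions for debiased inference after transfer. Chen and Zhang (2023) use unlabeled data, and Zhang et al. (2026) use an external model. He et al. (2024) show that, under sample-size conditions, covariate shift leaves the minimax *estimation* rate unchanged.

The closest lower bound is that of Meng and Li (2026) for honest inference with biased sources. In our setting it corresponds to the parametric terms N^{-1/2} + h ∧ n^{-1/2}, and it does not capture the cost of a high-dimensional nuisance. Xie and Huang (2026) study separation rates and computational barriers for general linear functionals in a single sample.

We build on several known ideas:

- debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014) and constrained debiasing weights (Javanmard and Montanari, 2014);
- test inversion with decoupled regressions (Zhu and Bradic, 2018);
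- the product bound on bias (Chernozhukov et al., 2018) and sparsity double robustness (Bradic et al., 2019);
- sparse mixture lower bounds (Cai and Guo, 2017) and cloning in reductions (Brennan and Bresler, 2019).

Third-order bias from an unknown design is familiar from higher-order influence functions (Robins et al., 2008). Here we prove that such a term is unavoidable.

## 2 Inference via Calibrated Transfer

**Problem Setup.** Task k = 0 is the target, and tasks 1, …, K are sources. Independently across tasks, task k supplies n_k i.i.d. copies of a centered Gaussian vector (d, z, y) ∈ ℝ × ℝ^p × ℝ. Its covariance is unknown, with eigenvalues in [1/κ, κ]. We can write

$$y=\theta_k d+z^\top\beta_k+\epsilon,\qquad d=z^\top\gamma_k+v,\qquad z\sim N(0,\Sigma_k),$$

with z, v, ε independent. The parameter of interest is θ₀. Let σ² and τ² be the target variances of ε and v.

**Definition 1.** The class 𝒫(s, h, g) consists of the laws with ‖β₀‖₀, ‖γ₀‖₀ ≤ s and, for every k,

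$$|\theta_k-\theta_0|+\|\beta_k-\beta_0\|_1\le h,\qquad \|\gamma_k-\gamma_0\|_1\le g .$$

No relation among the Σ_k is assumed. An interval is *honest* over a class if it covers θ₀ with probability at least 1 − α under every law in the class. The minimax length 𝓛* is the smallest worst-case expected length of an honest interval. Let P_∘ be the law under which every task has identity covariance.

Put n = n₀ and let N = n₁ be the largest source size. Define

$$\lambda_0=\sqrt{\log p/n},\qquad \lambda_1=\sqrt{\log p/N},\qquad m=h\wedge g,\qquad M=h\vee g.$$

Four error scales govern the problem:

$$\rho=1\wedge\sqrt s\,\lambda_0,\qquad B=\sqrt s\,\lambda_1,\qquad a=\rho\wedge\sqrt{m\lambda_0},\qquad A=\rho\wedge\sqrt{M\lambda_0}.$$

Here ρ is the target-only error and B is the pre-training error. The fine-tuning errors are a for the closer regression and A for the farther one.

### 2.1 Near and Far Regressions

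If g ≤ h, we call γ *near* and β *far*. Otherwise the roles are reversed. Write φ_k for the near coefficient and ψ_k for the far one. We fine-tune only the far regression.

The remaining difficulty is the product of the far fine-tuning error and the near pre-training error, which is of size AB. Source residuals carry information about this product, but in the geometry of Σ₁. Our calibration step converts that information to the geometry of the target. The conversion has relative error ρ, which produces the term ABρ.

### 2.2 The Estimator

For vectors of length ℓ, write ⟨u, u′⟩ = uᵀu′/ℓ, with associated norm ‖·‖. A Lasso fit on ℓ observations minimizes ½‖Y − Xδ‖² + λ‖δ‖₁ with λ = C₀√(log p/ℓ). Let (d, Z, y) be the target data, and let Π(Y) be the Lasso residual of Y on Z. Put

$$U_t=\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt t\}.$$

The constants C₀, C₁ are large and c₁ is small. They depend only on κ.

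**Algorithm 1: Calibrated Transfer.** If a > c₁ρ, return the target-only debiased Lasso θ̄₀ of Appendix B.1. Otherwise proceed as follows.

1. *Pre-train.* On source 1, run the Lasso of y on (d, z) and of d on z. Call the z-coefficients β̃ and γ̃. If A > c₁ρ, replace the far one by 0.

2. *Calibrate.* Set w = 0 unless
$$m\le s\lambda_1,\qquad B\vee\lambda_0\le A\le c_1\rho,\qquad \rho<1. \tag{1}$$
Under (1), let X₁ and r₁ be the design and residual of the near regression on source 1. Let E be the matrix that extracts z from a row of X₁, and put t = A²/λ₀². Among N × p matrices with column norms ‖Ω_j‖ ≤ C₁, choose Ω to minimize
$$\sup_{u,u'\in U_s}\big|u^\top(\Omega^\top X_1/N-Z^\top ZE/n)\,u'\big| .$$
Then, among w ∈ ℝⁿ with ‖w‖ ≤ C₁B, choose w to minimize
$$\sup_{u\in U_t}\big|u^\top(Z^\top w/n-\Omega^\top r_1/N)\big| .$$

3. *Fine-tune and solve.* Return the minimizer θ̂ of |T(ϑ)| over ϑ ∈ [−2κ, 2κ] ∩ n⁻¹ℤ, where
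$$T(\vartheta)=\begin{cases}\langle \Pi(y-\vartheta d-Z\tilde\beta),\ d-Z\tilde\gamma-w\rangle,& g\le h,\\[2pt] \langle \Pi(d-Z\tilde\gamma),\ y-\vartheta d-Z\tilde\beta-w\rangle,& h<g.\end{cases}$$

If step 2 is replaced by w = 0, the algorithm needs only O(n) Lasso fits.

## 3 Theoretical Analysis

**Assumption 1.** K, κ > 1 and α ∈ (0, 1/2) are fixed, and p is sufficiently large. Moreover,

$$\log^2p\le n\le N,\qquad 1\le s\le p^{1/3},\qquad s\log p\le c_0N,$$

for a small constant c₀ = c₀(κ).

Implicit constants depend only on (K, κ, α). We do not assume s log p ≲ n. All our rates have the form

$$\mathcal R(\chi)=\frac1{\sqrt N}+B^2+h\wedge\Big(\frac1{\sqrt n}+a^2+\chi\Big).$$

### 3.1 Main Results for Minimax Length

**Theorem 1 (Arbitrary covariate shift).** Under Assumption 1, for all h, g ∈ [0, ∞], the minimax length over 𝒫(s, h, g) is

$$\mathcal L^*\asymp\mathcal R(\chi^*),\qquad \chi^*=\frac{A^2B}{\rho}+AB\rho .$$

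The lower bound holds for the expected length at P_∘. The upper bound is attained by an interval of deterministic length, centered at θ̂ or at the source-only debiased Lasso.

**Corollary 1 (Root-n inference).** Let p → ∞ under Assumption 1.

(i) Honest intervals of length O(n^{-1/2}) exist if and only if B² + h ∧ (a² + χ*) = O(n^{-1/2}).

(ii) If A → 0 and B² + a² + χ* = o(n^{-1/2}), then √n (τ/σ)(θ̂ − θ₀) converges in law to N(0, 1).

**Theorem 2 (Common covariate law).** Under Assumption 1, consider the subclass of 𝒫(s, h, 0) in which (d, z) has the same unknown law in every task. Its minimax length is

$$\mathcal L^*\asymp\mathcal R(h\lambda_1\wedge\rho B),$$

and it is attained in polynomial time.

**Discussion.** For sufficiently large N, Corollary 1(i) reduces to

$$(h\wedge g)\sqrt{\log p}\lesssim1\qquad\text{or}\qquad s\log p\lesssim\sqrt n .$$

Thus either regression may be arbitrarily dissimilar, provided the other one transfers. The usual product bound (a + B)(A + B) misses this, because it contains aA in place of a².

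When ρ < 1 we have A²B/ρ = Mλ₁ ∧ ρB. Hence, for g = 0, Theorems 1 and 2 differ exactly by the term ABρ. For example, if s log p ≤ n and h ≤ sλ₀, the nuisance terms are

$$\underbrace{\frac{s\log p}{N}+h\sqrt{\frac{\log p}{N}}}_{\text{common covariate law}}\;+\;\underbrace{h^{1/2}\Big(\frac{\log p}{n}\Big)^{1/4}\,\frac{s\log p}{\sqrt{nN}}}_{\text{added by covariate shift}} .$$

**Remark 1.** The lower bound holds at P_∘, where every source equals the target. Taking h = g = ∞ gives length at least of order n^{-1/2} + ρ² there. So without a prior bound on the dissimilarity, source detection cannot shorten honest intervals in order. This extends the corresponding n^{-1/2} bound of Meng and Li (2026).

### 3.2 Main Results for Polynomial-Time Inference

**Assumption 2 (Sparse PCA hardness).** Fix any η ∈ (0, 1/4) and put k_* = ⌈n^{1/2−η}⌉. Let J be a uniformly random k_*-subset of [n]. Consider testing

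$$N(0,I_n)^{\otimes n}\qquad\text{against}\qquad N\big(0,\ I_n+n^{-3\eta}k_*^{-1}\mathbf 1_J\mathbf 1_J^\top\big)^{\otimes n}.$$

Every randomized polynomial-time test has sum of error probabilities at least 1 − o(1).

This follows from the planted clique conjecture by the reduction of Brennan et al. (2018); see also Brennan and Bresler (2019, Section 1.1). We idealize real arithmetic and Gaussian sampling, and we take all parameters to be computable from n in polynomial time.

**Theorem 3 (Polynomial time).** Suppose Assumption 1 holds.

(a) There is a polynomial-time honest interval over 𝒫(s, h, g) of length O(𝓡(AB)).

(b) Suppose also that Assumption 2 holds, p ≥ (ns)³ and p + N ≤ n^{O(1)}. Then for every η > 0, every polynomial-time honest interval has expected length at least n^{−η}𝓡(AB) at P_∘, for all large n.

**Table 1:** The remainder χ in each setting. The last column is the source size that is necessary and sufficient for root-n inference when s = n^{0.9}, h = n^{0.2}, g = 0 and p = n⁶, up to factors n^{o(1)}.

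| Setting | χ | N |
|---|---|---|
| Common covariate law | hλ₁ ∧ ρB | n^{1.4} |
| Arbitrary covariate shift | A²B/ρ + ABρ | n^{1.5} |
| Arbitrary shift, polynomial time (Assumption 2) | AB | n^{1.6} |

In this example, the sufficient conditions of Liu et al. (2025) require at least n^{1.8} source observations.

## 4 Discussion

Covariate shift can be harmless for estimating the target vector and still make inference on one coordinate harder, both statistically and computationally.

Our results concern Gaussian linear models, a fixed number of sources, and known (s, h, g, κ). The lower bounds also apply to any larger model class. Matching upper bounds for nonlinear links, and for a growing number of small sources, remain open.

## A Notations and Standard Facts

The eigenvalue bounds give |θ_k|, ‖β_k‖₂, ‖γ_k‖₂ ≤ κ, and all noise variances lie in [1/κ, κ]. Assumption 1 gives B ≤ ρ and λ₀² ≤ n^{-1/2}. All O_P statements are uniform over the class. Hence an error bound O_P(r) yields an honest interval of length O(r).

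Consider a sample of size ℓ ∈ {n, N} with design X and independent Gaussian noise ξ. Put λ_* = √(log p/ℓ). The following facts hold with probability 1 − o(1) as p → ∞, with C = C(κ). We work on this event throughout.

**(F1)** For all b, ‖b‖₂ ≤ C‖Xb‖ + Cλ_*‖b‖₁ (Raskutti et al., 2010).

**(F2)** The columns of X have norm at most C, and ‖Xᵀξ‖_∞/ℓ ≤ Cλ_*. For a given b independent of the sample, ‖Xb‖ ≤ C‖b‖₂. Sample second moments of d, v, ε are within o(1) of their means.

**(F3)** Fix an integer j ≤ ℓ/log p. Let X, X′ have i.i.d., jointly Gaussian, centered rows of dimension at most p + 1, with covariances of bounded operator norm. Then

$$\sup_{u,u'\in U_j}\big|u^\top\big(X^\top X'/\ell-\mathrm E\,X^\top X'/\ell\big)u'\big|\le C\sqrt j\,\lambda_* .$$

For j-sparse unit vectors this is Bernstein's inequality and a net argument. The set U_j lies in twice their convex hull (Plan and Vershynin, 2013).

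**(F4)** For all J ⊂ [p], ‖P_J v‖ ≤ C√|J| λ₀, where P_J projects onto the columns Z_J. This is a χ² tail bound and a union bound.

By Lasso duality, Π is the projection onto the convex set

$$\mathcal D=\{r:\|Z^\top r\|_\infty\le n\lambda\},\qquad \lambda=C_0\lambda_0 .$$

Hence Π and I − Π are nonexpansive. We first choose C₀ large, so that ‖Xᵀξ‖_∞/ℓ is at most half the penalty level. In particular, v, ε ∈ 𝒟. We then choose C₁, and finally c₁ and c₀.

## B Technical Details for the Upper Bounds

### B.1 Single-Sample Estimators

Within sample k ∈ {0, 1}, let R be the Lasso residual of d on Z. Let β̂ be the z-part of the Lasso of y on (d, Z). Put θ̄_k = ⟨R, y − Zβ̂⟩/⟨R, d⟩. Then

$$\langle R,d\rangle(\bar\theta_k-\theta_k)=\langle R,\epsilon\rangle+\langle R,Z(\beta_k-\hat\beta)\rangle .$$

Lemma 1(c) below bounds ⟨R, d⟩ away from zero. The first term on the right is O_P(n_k^{-1/2}), because R is independent of ε. The second is at most C₀λ_k‖β_k − β̂‖₁. Lemma 1(b) therefore gives

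$$\bar\theta_0-\theta_0=O_P(n^{-1/2}+\rho^2),\qquad \bar\theta_1-\theta_0=O_P(N^{-1/2}+B^2+h). \tag{2}$$

If sλ₀² > c₀, we set θ̄₀ = 0. If h > 1, we set θ̄₁ = 0. In these cases (2) is trivial.

It now suffices to prove

$$\hat\theta-\theta_0=O_P(n^{-1/2}+B^2+a^2+\chi), \tag{3}$$

with χ = χ* for Algorithm 1 and χ = AB for its version with w = 0. Using whichever of θ̂ and θ̄₁ has the smaller bound then proves the upper bounds in Theorems 1 and 3.

If a > c₁ρ, then (3) follows from (2). So assume a ≤ c₁ρ, which gives a² = mλ₀.

### B.2 The Statistic at the True Value

Let ξ and ξ′ be the target noises of the far and near regressions. Let φ̃ and ψ̃ be the vectors produced in step 1. Define

$$b=\phi_1-\tilde\phi,\qquad q=Zb-w,\qquad R=\Pi\big(Z(\psi_0-\tilde\psi)+\xi\big).$$

In both cases of step 3,

$$T(\theta_0)=\langle R,\ \xi'+q+Z(\phi_0-\phi_1)\rangle .$$

Lemma 1(b) gives

$$\|b\|_2^2+\lambda_1\|b\|_1\lesssim B^2+m\lambda_1,\qquad\text{so that}\qquad \|q\|\lesssim B+\sqrt{m\lambda_1}\le B+a . \tag{4}$$

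*The far error.* Suppose first that A ≤ c₁ρ, so that A² = Mλ₀. Put f = Z(ψ₁ − ψ̃). Lemma 1(b) and (F2) give ‖f‖² ≲ B² + Mλ₁. Apply Lemma 1(a) with δ = ψ₀ − ψ₁ and S = ∅. This gives R − ξ = f + Ze, where

$$\|f+Ze\|^2+\lambda_0\|e\|_1\lesssim A^2+B^2. \tag{5}$$

Suppose instead that A > c₁ρ, so that ψ̃ = 0. Then ‖R − ξ‖ ≲ ρ ≲ A. This follows from Lemma 1(b) when sλ₀² ≤ c₀, and from ‖R − ξ‖ ≤ ‖Zψ₀‖ ≲ 1 otherwise.

In all cases, therefore, ‖R − ξ‖ ≲ A + B.

*Decomposition.* Since {ξ, ξ′} = {v, ε},

$$T(\theta_0)-\langle v,\epsilon\rangle=\langle R-\xi,\xi'\rangle+\langle\xi,q\rangle+\langle R,Z(\phi_0-\phi_1)\rangle+\langle R-\xi,q\rangle .$$

The vector R − ξ is independent of ξ′. The vector q depends only on Z and source 1, so it is independent of ξ. Hence the first two terms are O_P((A + B)/√n). The third is at most λm ≲ a², because R ∈ 𝒟.

Consider the fourth term when w = 0.

- If m ≤ sλ₁, then (4) gives ‖q‖ ≲ B, so the term is O(AB + B²).
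- If m > sλ₁, then (4) gives ‖b‖₁ ≲ m. Since R, ξ ∈ 𝒟, the term is at most 2λ‖b‖₁ ≲ a².

Thus, when w = 0,

$$T(\theta_0)=\langle v,\epsilon\rangle+O_P\big((A+B)/\sqrt n+B^2+a^2+\chi\big) \tag{6}$$

holds with χ = AB.

If (1) fails, (6) holds also with χ = χ*, up to an extra O(λ₀²). There are three possibilities:

- m > sλ₁, and the term AB did not arise;
- A < B ∨ λ₀, and AB ≤ B² + λ₀²;
- A > c₁ρ or ρ = 1, and AB ≲ χ*.

In the second case AB ≤ B² + λ₀B. So the extra term is in fact at most λ₀B ≲ B² ∨ λ₀², which is O(B² + n^{-1/2}). It is o(n^{-1/2}) whenever B² = o(n^{-1/2}).

### B.3 The Calibration Step

Assume (1). Then 1 ≤ t ≤ s and s log p ≤ n. Moreover λ₁/λ₀ = B/ρ and Mλ₁ = A²B/ρ.

Let Σ_X be the covariance of a row of X₁. Consider the oracle matrix

$$\Omega^*=X_1\Sigma_X^{-1}E^\top\Sigma_0 .$$

Its rows are Gaussian with bounded covariance, so it satisfies the column constraint. The matrices Ω*ᵀX₁/N and ZᵀZE/n both have mean Σ₀E. By (F3), the first objective in step 2 is O(B + ρ) = O(ρ) at Ω*, and hence also at Ω.

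Write r₁ = X₁b̄ + ξ₁. Here ξ₁ is the source noise, and b̄ is the full error of the near source regression, so that b = Eb̄. By Lemma 1(b) and m ≤ sλ₁, we have b̄ ∈ CB·U_s. Now

$$\Omega^\top r_1/N-Z^\top Zb/n=(\Omega^\top X_1/N-Z^\top ZE/n)\,\bar b+\Omega^\top\xi_1/N .$$

The matrix Ω depends only on (X₁, Z), so it is independent of ξ₁. Hence ‖Ωᵀξ₁/N‖_∞ ≲ λ₁ with probability 1 − o(1).

Let ‖x‖_* = sup_{u∈U_t} |uᵀx|. Since U_t ⊂ U_s and √t λ₁ = AB/ρ,

$$\|\Omega^\top r_1/N-Z^\top Zb/n\|_*\lesssim B\rho+AB/\rho .$$

The vector Zb is feasible in the second program of step 2. By minimality of w and the triangle inequality,

$$\|q\|\lesssim B,\qquad \|Z^\top q/n\|_*\lesssim B\rho+AB/\rho . \tag{7}$$

Since B ≤ A, (5) gives ‖Ze‖ ≲ A and ‖e‖₁ ≲ A²/λ₀ = A√t. Then (F1) gives ‖e‖₂ ≲ A. Hence e ∈ CA·U_t, and (7) yields

$$|\langle R-\xi,q\rangle|\le\|f\|\,\|q\|+|e^\top Z^\top q|/n\lesssim B^2+M\lambda_1+A(B\rho+AB/\rho)\lesssim B^2+\chi^* .$$

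This proves (6) with χ = χ*.

### B.4 From the Statistic to the Estimator

Put Δ = ϑ − θ₀. We claim that, for some Λ ∈ [τ²/3, C] and all |ϑ| ≤ 2κ,

$$|T(\vartheta)-T(\theta_0)+\Lambda\Delta|\le\tfrac18\tau^2|\Delta|+Ca^2. \tag{8}$$

*Case h < g.* Here T is affine, with Λ = ⟨R, d⟩. If ψ̃ = 0, Lemma 1(c) gives Λ ≥ τ²/2 − o(1). Otherwise A ≤ c₁, and Λ = τ² + O(A + B) + o(1), which is at least τ²/3 for small c₀ and c₁.

*Case g ≤ h.* Let R_ϑ, δ_ϑ and S_ϑ be the residual, coefficient and support of the Lasso fit in T(ϑ). For small c₀ and c₁ we have ‖β̃‖₂ ≤ κ + 1. Nonexpansiveness then gives ‖R_ϑ − ε‖ ≤ C, with C independent of C₀.

For j ∈ S_ϑ, the optimality conditions give |⟨Z_j, R_ϑ − ε⟩| ≥ λ/2. By (F3), every J ⊂ S_ϑ with |J| ≤ ⌊λ₀⁻²⌋ therefore satisfies

$$|J|\lambda^2\le C\|R_\vartheta-\epsilon\|^2 .$$

For large C₀ this excludes |J| = ⌊λ₀⁻²⌋, so the inequality applies to J = S_ϑ itself. With J = S_ϑ ∪ S_{θ₀}, (F4) gives

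$$\|P_Jv\|\le (C/C_0)\big(\|R_\vartheta-\epsilon\|+\|R-\epsilon\|\big). \tag{9}$$

Next,

$$R_\vartheta-R=-\Delta d-Z(\delta_\vartheta-\delta_{\theta_0}).$$

Both R_ϑ − R and Z(δ_ϑ − δ_{θ₀}) have norm at most |Δ|‖d‖. Take the inner product with v + q + Z(φ₀ − φ₁), and use R_ϑ, R ∈ 𝒟. This gives

$$|T(\vartheta)-T(\theta_0)+\Delta\langle d,v\rangle|\le|\Delta|\,\|d\|\,(\|P_Jv\|+\|q\|)+2\lambda m .$$

By (4) and (9), claim (8) holds with Λ = ⟨d, v⟩, once C₀ is large and c₀, c₁ are small.

*Conclusion.* Compare θ̂ with the grid point nearest to θ₀. By (8),

$$|\hat\theta-\theta_0|\lesssim|T(\theta_0)|+a^2+1/n .$$

Together with (6), this proves (3).

*Proof of Corollary 1.* Part (i) follows from Theorem 1. Under the conditions of (ii), we have ‖R − ξ‖ → 0 and ‖q‖ → 0. The right side of (9) also tends to zero when Δ → 0. Hence, uniformly over Δ = O(n^{-1/2}),

$$T(\vartheta)=\langle v,\epsilon\rangle-\tau^2\Delta+o_P(n^{-1/2}).$$

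Compare θ̂ with the grid point nearest to θ₀ + ⟨v, ε⟩/τ². This gives θ̂ − θ₀ = ⟨v, ε⟩/τ² + o_P(n^{-1/2}).

When a > c₁ρ, the same expansion follows from B.1, since then ρ² = o(n^{-1/2}) and ‖R − v‖ ≲ ρ. The central limit theorem completes the proof. ∎

### B.5 The Upper Bound in Theorem 2

Here a = 0. The version with w = 0 gives χ = AB ≤ ρB. It remains to attain χ = hλ₁ when hλ₁ ≤ ρB. Take both source Lasso fits as they are, and set

$$\check\theta=\frac{\langle d-Z\tilde\gamma,\ y-Z\tilde\beta\rangle}{\langle d-Z\tilde\gamma,\ d\rangle}.$$

Put b = γ₀ − γ̃ and e = β₀ − β̃. Lemma 1(b) gives

$$b\in CB\cdot U_s,\qquad \|e\|_2\lesssim1,\qquad \|e\|_1\lesssim s\lambda_1+h .$$

The denominator of θ̌ is τ² + O(B) + o(1). Conditionally on the source, the numerator of θ̌ − θ₀ is

$$\langle v+Zb,\ \epsilon+Ze\rangle=e^\top\Sigma_0b+O_P(n^{-1/2}).$$

Let Σ̂₁ be the source Gram matrix of z. The Lasso optimality conditions and (F2) give ‖Σ̂₁b‖_∞ ≲ λ₁. Since Σ₀ = Σ₁, (F3) gives

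$$|e^\top\Sigma_0b|\lesssim\lambda_1\|e\|_1+B^2\big(\|e\|_2+\|e\|_1/\sqrt s\big)\lesssim B^2+h\lambda_1 .$$

Combining this with θ̄₁ proves the bound. ∎

### B.6 Lemma

**Lemma 1.** Let δ̂ be the Lasso for Y = f + Xδ + ξ, with penalty λ = C₀λ_*. Let R be its residual, and put e = δ − δ̂.

(a) For every index set S,

$$\|f+Xe\|^2+\lambda\|e\|_1\le\|f\|^2+4\lambda(\|e_S\|_1+\|\delta_{S^c}\|_1).$$

(b) Suppose f = 0 and δ is within ℓ₁ distance r of an (s + 1)-sparse vector. If sλ_*² ≤ c₀ and rλ_* ≤ 1, then

$$\|e\|_2^2+\|Xe\|^2+\lambda_*\|e\|_1\lesssim s\lambda_*^2+r\lambda_* .$$

(c) ⟨R, Y⟩ ≥ ⟨ξ, Y⟩ − ‖ξ‖²/2.

*Proof.* Compare the objective at δ̂ and at δ, and use |⟨ξ, Xe⟩| ≤ λ‖e‖₁/2. This gives

$$\|f+Xe\|^2+\lambda\|e\|_1\le\|f\|^2+2\lambda(\|e\|_1+\|\delta\|_1-\|\hat\delta\|_1).$$

Part (a) follows by the triangle inequality.

For (b), put D = ‖Xe‖² + λ‖e‖₁. By (F1), ‖e‖₂ ≤ C(√D + D). Part (a) then gives

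$$D\le C\lambda\sqrt s\,(\sqrt D+D)+4\lambda r .$$

For small c₀ this implies D ≲ sλ² + rλ ≲ 1, and hence ‖e‖₂ ≲ √D.

For (c), R is the projection of Y onto a set containing ξ. Expand ‖Y − R‖² ≤ ‖Y − ξ‖² and discard ‖R‖². ∎

## C Technical Details for the Lower Bounds

Let Q be a mixture of laws in the class that share one value θ₀ = θ*. An honest interval covers θ* under Q and covers 0 under P_∘. Therefore

$$\mathrm E_{P_\circ}|\mathrm{CI}|\ge\big(1-2\alpha-\mathrm{TV}(Q,P_\circ)\big)\,|\theta^*| . \tag{10}$$

Throughout, ω > 0 is a sufficiently small constant.

### C.1 The Lower Bounds in Theorems 1 and 2

*Parametric terms.* Take standard Gaussian (d, z, ε) and β_k = 0. Set θ_k = ωN^{-1/2} in all tasks. Alternatively, set θ₀ = ω(h ∧ n^{-1/2}) and leave the sources as under P_∘. Both laws have Kullback–Leibler divergence O(ω²) from P_∘. So (10) gives the bounds N^{-1/2} and h ∧ n^{-1/2}.

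*The mixtures.* Let S be a uniform t-subset of the first half of [p], where 1 ≤ t ≤ s. Let S′ be an independent uniform s-subset of the second half. Put

$$u=\mathbf 1_S/\sqrt t,\qquad u'=\mathbf 1_{S'}/\sqrt s .$$

In each task we specify (Σ_k, β_k, γ_k) and set θ_k = −γ_kᵀΣ_kβ_k. We choose the noise variances so that Var d = Var y = 1. Then

$$\mathrm{Cov}(d,y)=0,\qquad \mathrm{Cov}(z,d)=\Sigma_k\gamma_k,\qquad \mathrm{Cov}(z,y)=\Sigma_k(\beta_k+\theta_k\gamma_k).$$

Unless stated otherwise, Σ_k = I, the coefficients are zero, and t = 1. In (iii) and (iv), ζ is the largest number in [0, 1] for which |θ₀| ≤ h/2.

**(i)** In all tasks, take β_k = γ_k = ωBu′. Then |θ₀| = ω²B², and all contrasts vanish.

**(ii)** Suppose a ≥ λ₀, and take t = ⌊a²/λ₀²⌋. In the target, take β₀ = γ₀ = ωau. Then |θ₀| = ω²a² ≤ ω²m. Both vectors have ℓ₁ norm at most ωa²/λ₀ ≤ ωm.

**(iii)** In all tasks, take φ_k = ωζBu′. In the target, take ψ₀ = ω(ρ ∧ M/√s)u′. Then ‖ψ₀‖₁ ≤ ωM and

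$$|\theta_0|\asymp h\wedge M\lambda_1\wedge\rho B .$$

**(iv)** Suppose A ≥ B ∨ λ₀, and take t = ⌊A²/λ₀²⌋. In all tasks, take φ_k = ωζBu′. In the target, take

$$\psi_0=\omega Au,\qquad \Sigma_0=I+\omega\rho\,(uu'^\top+u'u^\top).$$

Then ‖ψ₀‖₁ ≤ ωM and |θ₀| ≍ h ∧ ABρ.

In (iii) and (iv), the near contrast is zero and the sources have θ_k = 0. So all four constructions satisfy the sparsity and contrast constraints.

In each case, the covariance of (d, y, z) in task k has the form I + VG_kVᵀ. Here V = (e_d, e_y, u, u′), and G_k is a deterministic symmetric 4 × 4 matrix that vanishes on the (d, y) block. Since a, A, B ≤ ρ ≤ 1, we have ‖G_k‖_op = O(ω). The eigenvalue constraint therefore holds.

The entries of G_k obey the bounds required by Lemma 2 below. The source entries, and all entries in (i), involve u′ and are O(ωB), where B ≤ √(s log p/n_k). The target entries involving u′ are O(ωρ). The other nonzero target entries are O(ωa) in (ii) and O(ωA) in (iv), which is O(ω√t λ₀) in both cases. Hence TV(Q, P_∘) = o(1), and (10) applies.

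*Collecting the terms.* If a < λ₀, then a² ≤ n^{-1/2}, so (ii) is not needed. If A < B ∨ λ₀, then ABρ ≤ B² + n^{-1/2}, so (iv) is not needed. If ρ < 1, then Mλ₁ ∧ ρB = A²B/ρ. If ρ = 1, then A²B/ρ ≤ ABρ. The largest of our lower bounds is thus of order 𝓡(χ*), which proves Theorem 1.

When g = 0, the parametric alternatives and constructions (i) and (iii) give (d, z) the same law in all tasks. They prove the lower bound in Theorem 2. ∎

### C.2 Proof of Theorem 3(b)

Fix η ∈ (0, 1/4). We prove a lower bound of order n^{−3η}𝓡(AB), which suffices because η is arbitrary.

By Theorem 1, we only need the bound h ∧ n^{−3η}AB, and only for those n with

$$AB>n^{\eta}(B^2+n^{-1/2}).$$

For such n we have A > B. Moreover t := A²/λ₀² satisfies k_* ≤ t ≤ s once n is large. Put π = n^{−3η}, r = ⌊t/k_*⌋ and r′ = ⌊s/k_*⌋.

*Step 1: cloning.* Define the unit vector

$$c=\big((2r)^{-1/2}\mathbf 1_r,\ (2r')^{-1/2}\mathbf 1_{r'}\big).$$

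Replace each entry x of the sparse PCA sample by the vector xc + (I − ccᵀ)W, with a fresh standard Gaussian W. This produces nr columns of the first kind and nr′ of the second.

Place them uniformly at random in the first and second halves of [p], on sets S̄ and S̄′. Fill all other columns with independent standard Gaussians. Under the null, the resulting n rows are N(0, I). Under the alternative, they are N(0, Γ), where

$$\Gamma=I+\tfrac\pi2(u+u')(u+u')^\top .$$

Here u and u′ are the normalized indicators of hidden sets S ⊂ S̄ and S′ ⊂ S̄′. Their sizes are known: k_*r ∈ [t/2, t] and k_*r′ ∈ [s/2, s].

*Step 2: an ideal alternative.* Put φ° = ωζBu′ and ψ° = ωAu. Rename them β° and γ° according to which regression is near. Define

$$\mu_y=\Gamma\beta^\circ,\qquad \mu_d=(\Gamma+\mu_y\mu_y^\top)\gamma^\circ .$$

In the target, draw (d, y) ∼ N(0, I₂) and an independent z° ∼ N(0, Γ). Set z = z° + μ_y y + μ_d d. The Sherman–Morrison formula gives

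$$\beta_0=\frac{\beta^\circ}{1+\mu_y^\top\beta^\circ},\qquad \gamma_0=\frac{\gamma^\circ}{1+\mu_d^\top\gamma^\circ},\qquad \theta_0=-\mu_d^\top\beta_0=-\gamma^{\circ\top}\Gamma\beta^\circ=-\tfrac12\omega^2\zeta\pi AB .$$

Choose ζ ∈ [0, 1] maximal subject to |θ₀| ≤ h/2, and call this value of θ₀ θ*. Then |θ*| ≍ h ∧ πAB.

In each source, draw (d, y) ∼ N(0, I₂) and z° ∼ N(0, I). Set z = z° + xu′d if γ is near, and z = z° + xu′y if β is near. Here x ∈ [0, 2ωB] solves x/(1 + x²) = ‖φ₀‖₂. Then

$$\phi_k=\phi_0,\qquad \psi_k=0,\qquad \theta_k=0 .$$

Also ‖ψ₀‖₁ ≤ ωA√t ≤ ωM. For small ω and large n, this law belongs to 𝒫(s, h, g).

*Step 3: simulation without the supports.* We take the target z° from Step 1, and generate all (d, y) and the source z° ourselves. The ideal construction adds one vector ν to every data column in S and another vector ν′ to every column in S′.

These vectors are known linear combinations of the generated d and y values, because the coordinates of μ_y and μ_d in the basis (u, u′) are deterministic. Those coordinates are O(ωA). With probability 1 − o(1),

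$$\|\nu\|_2^2+\|\nu'\|_2^2\lesssim\omega^2\big(nA^2/t+KNB^2/s\big)\lesssim\omega^2\log p .$$

For small ω, the left side is at most (log p)/10.

We do not know S and S′. We therefore add ν to *every* column in S̄, and ν′ to every column in S̄′.

Condition on S, S′, all (d, y), and the columns in S ∪ S′. Under the ideal law, the other columns are independent standard Gaussians. In our simulation, uniformly random subsets of them, of size at most ns ≤ p^{1/3}, are shifted by ν or ν′.

Let H and H′ be the overlaps of two independent copies of these subsets. By (11) below, the conditional χ² divergence satisfies

$$1+\chi^2=\mathrm E\,e^{\|\nu\|_2^2H}\ \mathrm E\,e^{\|\nu'\|_2^2H'}\le\exp\big(Cp^{2/3+1/10-1}\big)\to1 .$$

So under the alternative, our output is within o(1) in total variation of a mixture of ideal laws. Under the null, the same calculation with S = S′ = ∅ shows that it is within o(1) of P_∘.

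*Step 4: the test.* Apply the interval to the output, and reject the null if it contains θ*. This test runs in polynomial time. By honesty, its power is at least 1 − α − o(1). Assumption 2 then forces

$$P_\circ(\theta^*\in\mathrm{CI})\ge1-\alpha-o(1).$$

The interval also covers 0 under P_∘. Hence its expected length there is at least (1 − 2α − o(1))|θ*|. ∎

### C.3 Lemma

Let H be the overlap of two independent uniform j-subsets of a set of size p′. Comparison with sampling with replacement (Hoeffding, 1963) gives, for x ≥ 0,

$$\mathrm E\,e^{xH}\le\exp(j^2e^x/p'). \tag{11}$$

**Lemma 2.** In the setting of C.1, suppose that ‖G_k‖_op ≤ 1/2 for every k. Suppose also that

- entries of G_k in the row of u′ are O(ω√(s log p/n_k));
- all other entries in the row of u are O(ω√(t log p/n_k)).

Then, for small ω, χ²(Q, P_∘) → 0.

*Proof.* Let Ṽ be an independent copy of V, built from sets S̃ and S̃′. Then

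$$D:=V^\top\tilde V=\mathrm{diag}\big(1,\ 1,\ |S\cap\tilde S|/t,\ |S'\cap\tilde S'|/s\big).$$

For one observation from task k, the inner product of the two likelihood ratios under P_∘ is

$$\det\big(I-VG_kV^\top\tilde VG_k\tilde V^\top\big)^{-1/2}=\det\big(I_4-(D^{1/2}G_kD^{1/2})^2\big)^{-1/2}\le\exp\Big(\sum_{i,j}(G_k)_{ij}^2D_{ii}D_{jj}\Big).$$

The inequality uses −½ log(1 − x) ≤ x for 0 ≤ x ≤ 1/4.

The (d, y) block of G_k vanishes, and D_ii ≤ 1. So the exponent is at most

$$C\omega^2\,\frac{\log p}{n_k}\,\big(|S\cap\tilde S|+|S'\cap\tilde S'|\big).$$

Multiply over all observations and apply (11). This gives

$$1+\chi^2(Q,P_\circ)\le\exp\big(Cs^2p^{\,C(K+1)\omega^2-1}\big).$$

Since s ≤ p^{1/3}, the right side tends to 1 for small ω. ∎
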